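\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\def\Eb{{\bf E}}
\def\Pb{{\bf P}}
\def\Fc{{\cal F}}
\def\Dc{{\cal D}}
\def\Z{\mathbb{Z}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}

\title{Price/time priority for a small market maker:\\
a comparison principle and the structure of optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a small agent who trades with limit and market orders in a limit order
book (LOB) with price/time priority, and who may keep any number of orders in the
queues. The model has finitely many dates and scenarios. No Markov or martingale
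property is assumed.

Our main result is a pathwise comparison principle. Suppose that a fall of the
best bid executes all buy orders above the new bid, symmetrically for the ask,
and that the fee on market orders equals the rebate on limit orders. Then every
strategy is dominated in terminal wealth, on every path, by one that always
cancels its youngest orders first. The domination persists if the queues advance
faster, so priority is never harmful, whatever the adverse selection. Without the
two assumptions, the principle holds with an explicit error term. With them,
aggregate book data give sharp bounds on the optimal expected utility, and one
explicit book is the worst case over the unobserved positions of cancellations.

Suppose further that orders are filled completely, and that the agent has a
position limit and quotes one price per side, at the best quote or one tick
better. She maximizes expected profit minus a convex inventory penalty charged on
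price moves, subject to a slope condition. The problem then reduces to two scalar
controls, and the net traded volumes are their moving minima. For given quotes,
the value function is concave and supermodular in the cumulated order sizes, and
there is a monotone and nonexpansive optimal policy, with inventory thresholds
for market orders.
\end{abstract}

\section{Introduction}

In most electronic limit order books, the orders resting at a given price form a
queue, and an incoming market order serves the oldest first. A market maker
therefore owns more than cash and shares. She also owns places in the queues,
which she gains by waiting and loses by cancelling.

Her activity involves an \textit{inventory risk}, an \textit{adverse selection
risk} and an \textit{execution risk}. Following \cite{AS}, Guilbaud and Pham
\cite{GP} built a model in which she can join the best quote, improve it by one
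tick, or cross the spread. They pointed out that little was known about the link
between execution risk and price/time priority. Their model accounts for price
priority through the intensities of two Cox processes. These intensities do not
depend on the age of an order, so one order per side is enough, and the optimal
policy is a function of time, inventory and spread.

Time priority brings two difficulties. First, the agent may hold a whole ladder
of orders at one price, and she must decide at each date how much to keep of each
of them. Second, it is not clear that a better place is better. An order at the
front receives executions that an order at the back could have avoided by
cancelling, and these may be unwanted.

Previous work has treated these questions in specific models. The value of a
queue position is computed in \cite{MY}, and optimal decisions for one order, or
one order per side, are studied in \cite{DG,LA}. Empirical evidence in favour of
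the front of the queue is given in \cite{ACHS}. Abergel, Hur\'e and Pham
\cite{AHP} allow a bounded number of orders in a Markovian book, characterize the
value by a Bellman equation, and approximate it by quantization. Reinforcement
learning is used in \cite{CW}. The need for consistency between price moves and
executions is stressed in \cite{LV}. The closest comparison result that we know
is due to Danait, Zamora and Boier \cite{DZB}. They show that one passive order,
during one spell of constant best price, is filled least when the other
participants cancel from the back of the queue, and most when they cancel from
the front. They make no such claim for policies with several orders or for
trading performance, and they propose a worst-case criterion over the unobserved
cancellations.

In this paper we address both difficulties without specifying the order flow.
The argument rests on the joint use of limit and market orders. As long as the
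best bid is at least $p$, a share already bought at $p$ can do whatever a resting
buy order at $p$ does. If the order would be executed, one keeps the share. If it
would be cancelled, one sells the share at market, at no loss apart from fees.
This leads to the following results for a small agent.

\begin{itemize}
\item Assume that prices cannot move through an order without executing it, and
that the market order fee equals the limit order rebate. Then any strategy is
dominated pathwise by one that cancels its youngest orders first, in the same
book and in every faster book (Theorem \ref{thmcomp}). Any number of price
levels, partial fills and every increasing utility are allowed. When the two
assumptions fail, an explicit error term appears.

\item Under these two assumptions, cancellation from the back and from the front
give sharp bounds on the optimal value, and the first solves the worst-case
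problem (Corollary \ref{cordata}).

\item Assume also complete fills, a position limit, the quotes allowed in
\cite{GP}, and a penalty satisfying condition (G) below. Then one number per side
replaces all decisions on individual orders (Theorem \ref{thmred}). For given
quotes, the value function is concave and supermodular, and there is a monotone
and nonexpansive optimal policy (Theorem \ref{thmstruct}). When the spread is one
tick there is no choice of quotes, so this describes the whole problem. Trading
in round lots that divide the position limit amounts exactly to interpolating the
penalty (Theorem \ref{thmlots}).
\end{itemize}

Several ingredients come from elsewhere. Cancelling from the back is a familiar
rule of thumb, and the protection offered by the orders behind one's own is the
basis of the quote-matching strategy described by Harris \cite{H}. The lattice
arguments follow Topkis \cite{T}. The property we obtain is L-concavity in the
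sense of Murota \cite{M}. Cumulated coordinates were used in this way for
inventory systems with lead times by Zipkin \cite{Z}, and related integrality
results appear in \cite{CDJ}. Rounding with one common random shift is a standard
device, see \cite{BTV}. What makes these tools applicable here is that general
cancellations, which are not lattice operations, can be replaced by truncations,
which are.

The results have limits. We do not treat market impact or fixed fees. The running
penalty of \cite{GP}, which charges inventory even when prices do not move, is
not covered, and Remark \ref{remsharp} shows that the comparison fails for it.
We reduce the control, but the state remains the whole ladder.

Section 2 presents the model and the books that are compatible with aggregate
data. Section 3 formulates the control problem and proves the comparison
principle, the reduction and the structure theorem. Section 4 draws the
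consequences for the shape of the policy, for backtests and for round lots.

\section{A market-making model with queues}

\subsection{Prices and execution priority}

We work on a finite probability space with a filtration $(\Fc_t)_{0\le t\le T}$,
in which every scenario has positive probability. The agent acts at the
\textit{dates} $t=0,\ldots,T$. What happens in the market between dates $t$ and
$t+1$ is called \textit{event} $t+1$. The best bid and ask prices of the other
participants, $P^b_t<P^a_t$, are adapted processes with values in $\delta\Z$,
where $\delta>0$ is the tick. We write $S=P^a-P^b$ for the spread, $P$ for the
mid-price, and $\Delta P_{t+1}=P_{t+1}-P_t$. Definitions are given for buy orders.
Their symmetric versions for sell orders are always understood.

For a price $p$ and dates $0\le s\le t$, the \textit{capacity}
$\kappa^p_{t+1}(s)\in[0,\infty]$ is an $\Fc_{t+1}$-measurable variable. It is the
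sell volume left at event $t+1$ for a buy order submitted at price $p$ at date
$s$, once the other participants with higher priority have been served. Time
priority means that
\[
s\mapsto\kappa^p_{t+1}(s)\quad\mbox{is nonincreasing.}
\]
If $p>P^b_t$, nobody else is queuing at $p$, and the capacity does not depend on
$s$. The agent is \textit{small}: prices and capacities do not depend on her
strategy.

We call the family $\kappa$ a \textit{book}. It has \textit{complete fills} if
all capacities are $0$ or $\infty$. A book $\tilde\kappa$ with the same prices is
\textit{faster} than $\kappa$ if $\tilde\kappa\ge\kappa$, with equality when
$p>P^b_t$. In particular, a book is faster than itself. We shall often use the
following trade-through condition.

\medskip
\noindent{\bf (T)} \ If $P^b_{t+1}<P^b_t$, then $\kappa^p_{t+1}\equiv\infty$ for
all $p>P^b_{t+1}$.

\begin{Remark}
If the spread is always one tick, (T) only says that a buy order is completely
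executed when the ask comes down to its price. With a variable spread it is a
real restriction: the best queue may not disappear while the agent's orders at
that price survive. The executions of \cite{GP} correspond to complete fills with
capacities that do not depend on $s$.
\end{Remark}

\subsection{Limit and market order strategies}

{\it Limit orders.} At each date the agent may cancel any part of any of her
orders, and submit finitely many buy orders at prices in $\delta\Z$ below
$P^a_t$. Sizes are real numbers. A partial cancellation keeps priority, and an
increase in size is a new order. Let $U^p_t(s)$ be the volume of her buy orders
at price $p$, submitted at dates $\le s$, that rest in the book after her action
at date $t$. We set $U^p_t(-1)=0$. Her orders are served from the oldest, each up
to the capacity left by the previous ones. The volume executed at price $p$ at
event $t+1$ is therefore
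\begin{equation}\label{fill}
\max_{0\le s\le t}\ \min\big(U^p_t(s),\kappa^p_{t+1}(s)\big).
\end{equation}
She receives a rebate $\rho$ per executed share.

\medskip
{\it Market orders.} At each date she may also sell at $P^b_t$ and buy at
$P^a_t$, paying a fee $\eps\ge0$ per share. We assume that the \textit{net fee}
$\varphi=\eps-\rho$ is nonnegative.

\medskip
She starts with no cash, no shares and no orders. A strategy is
\textit{admissible} if it is adapted and respects a position limit
$K\in(0,\infty]$: after each action, inventory plus resting buy volume is at most
$K$, and inventory minus resting sell volume is at least $-K$. At date $T$ she
cancels all orders and closes her position at market. We denote by $W$ her final
cash, and by $X_t$ and $Y_t$ her cash and inventory just before the action at
date $t$. A strategy is \textit{youngest-first} if it never cancels part of an
order while keeping or submitting a younger one at the same price and on the same
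side.

\subsection{Aggregate data}\label{secdata}

Level 2 data give the volume $Q_t$ displayed at each price $p$, and Level 1 data
give it at the best quotes. We suppose that event $t+1$ is recorded as a sell
volume $m$ reaching the price $p$, followed by a cancelled volume $k$, and then
by new orders. The data do not say where in the queue the cancellation occurred.

Let $A_t(s)$ be the volume of the other participants that is ahead of an order
submitted at date $s$, so that $A_s(s)=Q_s$. With $A'=(A_t(s)-m)^+$ and
$Q'=(Q_t-m)^+$, the true queue satisfies
\begin{equation}\label{ahead}
(A'-k)^+\ \le\ A_{t+1}(s)\ \le\ \min(A',Q'-k).
\end{equation}
We set $\kappa^p_{t+1}(s)=\infty$ when (T) requires it, and otherwise
$\kappa^p_{t+1}(s)=\psi(m-A_t(s))$. Here $\psi(x)=x^+$ for partial fills. For
complete fills, $\psi(x)=\infty$ if $x>0$ and $\psi(x)=0$ otherwise. Fix one of
these conventions. The books obtained from all possible locations of the
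cancellations are said to be \textit{compatible} with the data.

If the participants always cancel from the back of the queue, the upper bound in
\eqref{ahead} is attained for all $s$. If they always cancel from the front, the
lower bound is attained. This defines two compatible books $\kappa^{back}$ and
$\kappa^{front}$, which are functions of the data alone. Both bounds in
\eqref{ahead} are nondecreasing in $A_t(s)$, so by induction
$A^{front}\le A\le A^{back}$. Hence every compatible book satisfies
\begin{equation}\label{order}
\kappa^{back}\ \le\ \kappa\ \le\ \kappa^{front},
\end{equation}
with equality inside the spread, where $Q_t=0$.

\section{Optimal strategies under price/time priority}

\subsection{Formulation of the control problem}

We consider two criteria. The first is
\begin{equation}\label{crit1}
\mbox{maximize}\quad \Eb[{\cal U}(W)],
\end{equation}
where ${\cal U}$ is any nondecreasing function, for instance an exponential
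utility. The second is a mean criterion with a penalty on inventory:
\begin{equation}\label{crit2}
\mbox{maximize}\quad \Eb\Big[W-\sum_{t=1}^T G_t(Y_t)\Big].
\end{equation}
Note that $Y_t$ includes the orders executed during event $t$. We require that
the penalty never outweighs a favourable price move.

\medskip
\noindent{\bf (G)} \ The function $G_t$ is $\Fc_t$-measurable, convex and
continuous on $[-K,K]$. Its slopes are at most $\Delta P^b_t$ if
$\Delta P^b_t\ge0$, and at least $\Delta P^a_t$ if $\Delta P^a_t\le0$.

\medskip
This covers the two following cases.
\begin{itemize}
\item Mean-quadratic criterion: the spread is constant,
$G_t(y)=\gamma\,y^2(\Delta P_t)^2$ with $\gamma\ge0$, and
$2\gamma K|\Delta P_t|\le1$. The total penalty is $\gamma$ times the quadratic
variation of $\sum_t Y_t\Delta P_t$.
\item Downside criterion: the spread is arbitrary and
$G_t(y)=g\big(y^+(\Delta P^b_t)^-\big)+g\big(y^-(\Delta P^a_t)^+\big)$, with $g$
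convex and nondecreasing and $g(0)=0$. No smallness is needed here.
\end{itemize}

\subsection{The comparison principle}

Let $k^{b,p}_t$ and $k^{a,p}_t$ be the buy and sell volumes that a strategy
$\alpha$ cancels at price $p$ at date $t\le T$.

\begin{Theorem}\label{thmcomp}
Let $\alpha$ be an admissible strategy in a book $\kappa$, with final cash $W$,
and let $\tilde\kappa$ be faster than $\kappa$. There is an admissible
youngest-first strategy $\tilde\alpha$ in $\tilde\kappa$ whose final cash
satisfies, in every scenario,
\begin{equation}\label{comp}
\tilde W\ \ge\ W-\sum_{t,p}k^{b,p}_t\,(p+\varphi-P^b_t)^+
-\sum_{t,p}k^{a,p}_t\,(P^a_t+\varphi-p)^+ .
\end{equation}
If $\kappa$ satisfies {\rm (T)}, then also
\begin{equation}\label{compT}
\tilde W\ \ge\ W-\varphi\sum_{t,p}\big(k^{b,p}_t+k^{a,p}_t\big).
\end{equation}
In particular, $\tilde W\ge W$ when {\rm (T)} holds and $\varphi=0$. To follow
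$\tilde\alpha$, the agent only needs to simulate $\alpha$ in $\kappa$ and to
observe her own executions. She does not need to know $\tilde\kappa$.
\end{Theorem}

\begin{proof}
{\it Step 1: construction.} Fix a price $p$ on the buy side, and omit it from the
notation. Let $N_t$ be the volume that $\alpha$ has bought by limit orders at $p$
up to event $t$, and set
\[
Z_t(s)=N_t+U_t(s)\quad(-1\le s\le t),\qquad C_t=Z_t(t),\qquad C_{-1}=0 .
\]
Executions do not change the sum of executed and resting volume. Hence
$C_{t-1}-C_t\le k_t$. Also $C_t\ge N_t$, and $C_T=N_T$.

The strategy $\tilde\alpha$ copies the market orders of $\alpha$. At price $p$,
it keeps a count of the shares bought by limit orders and not resold. At date $t$
it brings the sum of this count and of its resting volume to $C_t$. If the sum is
too small, it submits the difference. If it is too large, it cancels from the
youngest order, and if cancelling everything is not enough, it resells the
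remaining quantity $w_t$ at market. It does the same at every price, and
symmetrically on the sell side. This strategy is youngest-first and uses only the
information stated. Let $\tilde Z_t(s)$ be its count plus $\tilde U_t(s)$, after
the action at date $t$.

\medskip
{\it Step 2: $\tilde Z_t(s)\ge Z_t(s)$ for $-1\le s\le t$.} Equality holds for
$s=t$ by construction, and for $t=0$. By \eqref{fill}, event $t+1$ transforms
$Z_t$ into
\[
Z'_t(s)=\max\Big(Z_t(s),\ \max_{0\le r\le t}
\min\big(Z_t(r),\,Z_t(-1)+\kappa_{t+1}(r)\big)\Big).
\]
The right-hand side is nondecreasing in $Z_t$ and in $\kappa$. So
$\tilde Z_t\ge Z_t$ implies $\tilde Z'_t\ge Z'_t$. At date $t+1$, the
cancellations of $\alpha$ can only lower these quantities, and $Z_{t+1}$ is
nondecreasing in $s$. The action of $\tilde\alpha$ is a truncation at $C_{t+1}$.
Thus, for $s\le t$,
\[
Z_{t+1}(s)\ \le\ \min\big(Z'_t(s),C_{t+1}\big)\ \le\
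\min\big(\tilde Z'_t(s),C_{t+1}\big)\ =\ \tilde Z_{t+1}(s).
\]

{\it Step 3: admissibility.} Let $v^b\ge0$ be the sum over all prices of
$\tilde Z_t(-1)-Z_t(-1)$, and let $v^a\ge0$ be its analogue on the sell side.
Compared with $\alpha$, the inventory of $\tilde\alpha$ is larger by $v^b-v^a$,
its resting buy volume is smaller by $v^b$, and its resting sell volume is
smaller by $v^a$. Inventory plus resting buy volume is thus lowered by $v^a$, and
inventory minus resting sell volume is raised by $v^b$. The position limit is
respected.

\medskip
{\it Step 4: cash.} We have $C_T=Z_T(-1)\le\tilde Z_T(-1)\le C_T$. So
$\tilde\alpha$ has bought exactly $\sum_t w_t$ more shares than $\alpha$ by limit
orders at $p$, and has resold all of them. The contribution of this price to
$\tilde W-W$ is
\begin{equation}\label{contrib}
\sum_t w_t\,\big((P^b_t-\eps)-(p-\rho)\big)=\sum_t w_t\,(P^b_t-p-\varphi).
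\end{equation}
The count before date $t$ is at most $C_{t-1}$, so
$0\le w_t\le(C_{t-1}-C_t)^+\le k_t$. Summing over prices and sides gives
\eqref{comp}.

\medskip
{\it Step 5: the case {\rm (T)}.} We claim that if $p>P^b_t$, the count of
$\tilde\alpha$ just before date $t$ equals $N_t$. This is clear for $t=0$. Let
$t\ge1$ and $p>P^b_t$. If $p\le P^b_{t-1}$, then (T) executes everything in both
books, and both quantities equal $C_{t-1}$. If $p>P^b_{t-1}$, they were equal
before date $t-1$ by induction. Since $C_{t-1}\ge N_{t-1}$, nothing was resold at
that date, and the two strategies had the same resting volume. They met the same
capacity, independent of $s$, and received the same execution. The claim follows.

As $C_t\ge N_t$, we get $w_t=0$ whenever $p>P^b_t$. Each term of \eqref{contrib}
is then at least $-\varphi k_t$, which proves \eqref{compT}.
\end{proof}

\begin{Remark}\label{remsharp}
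The coefficient $\varphi$ in \eqref{compT} cannot be lowered. Take $\delta=1$,
$T=3$, $K<\infty$, $\rho=0$ and $\varphi\in(0,1)$. The quotes are $(0,1)$ until
event 3, when both move one tick up or down with equal probabilities. The
direction is announced at event 2. In $\kappa$, buy orders submitted at price $0$
at date $0$ have infinite capacity at event 2 if the news is good. In
$\tilde\kappa$ they also have infinite capacity at event 1. All other executions
are those required by (T), and only these early orders can make a profit.

In $\kappa$, the agent bids for $K$ shares, resells them through a limit order at
price $1$ after good news, and cancels after bad news. Her expected gain is
$K/2$. In $\tilde\kappa$, each share bought earns at most $1$ after good news and
loses at least $\varphi$ after bad news. The best expected gain is
$K(1-\varphi)/2$, and the difference is exactly the expected error term in
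\eqref{compT}.

Now take $\varphi=0$ and the running penalty $G_t(y)=\eta|y|$ with
$0<\eta<1/2$. The value is at least $K(1-\eta)/2$ in $\kappa$, and at most
$K(1/2-\eta)$ in $\tilde\kappa$. So priority can be harmful for penalties that
violate (G).
\end{Remark}

\subsection{Reduction to two scalar controls}

We now specialize to the quotes considered in \cite{GP}, still with any number of
orders.

\medskip
\noindent{\bf (S)} \ The book satisfies (T) and has complete fills, $\varphi=0$,
and $K<\infty$. After each date $t<T$, all buy orders rest at one adapted price
$\pi^b_t\in\{P^b_t,P^b_t+\delta\}$, with $\pi^b_t<P^a_t$. All sell orders rest at
one adapted price $\pi^a_t\in\{P^a_t,P^a_t-\delta\}$, with $\pi^a_t>P^b_t$.

\medskip
We take $\rho=\eps=0$ in the formulas. A common positive value is absorbed by
lowering $P^b,\pi^b$ and raising $P^a,\pi^a$ by $\rho$. We also assume that the
position is closed at $T$ by a single market order, which is the cheapest way.

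Let $F^b_t$ be the volume bought by limit orders minus the volume sold at market,
just before date $t$. Let $H^b_t$ be the same quantity just after date $t$. The
\textit{commitment} $C^b_t$ is $H^b_t$ plus the resting buy volume, and
$C^b_{-1}=0$. We define $F^a,H^a,C^a$ symmetrically, from limit sales and market
purchases. Then $Y_t=F^b_t-F^a_t$, and the position limit reads
\begin{equation}\label{limit}
C^b_t-H^a_t\le K,\qquad C^a_t-H^b_t\le K .
\end{equation}
Since $H_t\le F_{t+1}\le C_t$ on each side, it implies $|Y_{t+1}|\le K$. We drop
the superscript in statements that hold on each side.

A date $s\le t$ is \textit{live} at $t$ if $\pi_s=\cdots=\pi_t$. We define the
\textit{front date} by $\theta_0=-1$ and
\[
\theta_{t+1}=\max\Big(\{\theta_t\}\cup
\big\{s\mbox{ live at }t:\ \kappa^{\pi_t}_{t+1}(s)=\infty\big\}\Big).
\]
The orders resting after date $t$ have live submission dates larger than
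$\theta_t$. Event $t+1$ executes exactly those with date at most $\theta_{t+1}$.
The front date depends on the quotes, but not on the order sizes.

Set $I^b_{t+1}=1$ if the best bid falls at event $t+1$, or if $\pi^b_t>P^b_t$ and
the capacity at $\pi^b_t$ is infinite. Set $I^b_{t+1}=0$ otherwise. When
$I_{t+1}=1$, everything is executed, so $F_{t+1}=C_t$. Put
\[
d^b_{t+1}=I^b_{t+1}(\pi^b_t-P^b_t)\ge0,\qquad
d^a_{t+1}=I^a_{t+1}(P^a_t-\pi^a_t)\ge0 .
\]
For given quotes and a given scenario, let $\Dc$ be the set of real arrays
$(C_t,H_t,F_{t+1})_{0\le t<T}$, for both sides, such that
$|F^b_{t+1}-F^a_{t+1}|\le K$, and $F_{t+1}=C_t$ whenever $I_{t+1}=1$. This set is
convex, and stable under the componentwise maximum $\vee$ and minimum $\wedge$.
Recall that $f$ is \textit{supermodular} if
$f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$.

\begin{Lemma}\label{lempay}
Assume {\rm (S)} and {\rm (G)}. For every admissible strategy,
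$W-\sum_tG_t(Y_t)$ is equal to
\begin{align}
\Phi(C,H,F)=\ &\sum_{t=0}^{T-1}\Big[\Delta P^b_{t+1}F^b_{t+1}
-\Delta P^a_{t+1}F^a_{t+1}-G_{t+1}(F^b_{t+1}-F^a_{t+1})\Big]\nonumber\\
&-\sum_{t=0}^{T-1}\Big[d^b_{t+1}(C^b_t-H^b_t)+d^a_{t+1}(C^a_t-H^a_t)\Big]
+S_T\min(F^b_T,F^a_T).\label{Phi}
\end{align}
On $\Dc$, the function $\Phi$ is concave and supermodular, and it is
nondecreasing in $(H,F)$ for fixed $C$.
\end{Lemma}

\begin{proof}
Let $M_t=X_t+P^b_tF^b_t-P^a_tF^a_t$. Market orders leave this quantity unchanged.
At event $t+1$, the buy side changes it by
\[
P^b_{t+1}F^b_{t+1}-P^b_tH^b_t-\pi^b_t(F^b_{t+1}-H^b_t)
=\Delta P^b_{t+1}F^b_{t+1}-(\pi^b_t-P^b_t)(F^b_{t+1}-H^b_t).
\]
If $\pi^b_t>P^b_t$, then either all orders are executed or none is, so
$F^b_{t+1}-H^b_t=I^b_{t+1}(C^b_t-H^b_t)$. The last product is therefore always
$d^b_{t+1}(C^b_t-H^b_t)$. The sell side is symmetric. Finally,
\[
W=X_T+P^b_TY_T^+-P^a_TY_T^-=M_T+S_T\min(F^b_T,F^a_T),
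\]
which gives \eqref{Phi}.

Linear functions, concave functions of a difference of two coordinates, and the
minimum of two coordinates are all concave and supermodular. Hence so is $\Phi$.

The second line of \eqref{Phi} is nondecreasing in $(H,F)$. For the first line,
increase $F^b_{t+1}$ and $F^a_{t+1}$ by $v^b,v^a\ge0$, staying in $\Dc$ with the
same $C$. If $v^b>0$, then $I^b_{t+1}=0$, so $\Delta P^b_{t+1}\ge0$. Likewise,
$v^a>0$ implies $\Delta P^a_{t+1}\le0$. Both gains $\Delta P^b_{t+1}v^b$ and
$-\Delta P^a_{t+1}v^a$ are thus nonnegative. If $v^b>v^a$, then by (G) the
penalty increases by at most $\Delta P^b_{t+1}(v^b-v^a)$, which is at most the
first gain. If $v^a>v^b$, it increases by at most the second gain. If $v^b=v^a$,
it does not change.
\end{proof}

Given adapted quotes $\pi$ and any adapted process $C=(C^b,C^a)$, the
\textit{commitment strategy} $(\pi,C)$ acts as follows on each side. If the quote
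has changed, it cancels all orders. It then brings the commitment to $C_t$. To
raise it, it submits one order. To lower it, it cancels from the youngest order,
and uses a market order only when no order is left.

\begin{Theorem}\label{thmred}
Assume {\rm (S)} and {\rm (G)}.

\smallskip\noindent
{\rm (i)} For the commitment strategy $(\pi,C)$, we have on each side
\begin{equation}\label{movmin}
F_t=\min_{\theta_t\le r<t}C_r,\qquad H_t=\min_{\theta_t\le r\le t}C_r .
\end{equation}
{\rm (ii)} Let $\alpha$ be any admissible strategy, with quotes $\pi$ and
commitments $C$. In the same book, and in every faster book with complete fills,
the commitment strategy $(\pi,C)$ is admissible. In every scenario, its payoff
$W-\sum_tG_t(Y_t)$ is at least that of $\alpha$.
\end{Theorem}

Problem \eqref{crit2} is therefore the maximization of $\Eb[\Phi]$ over the
quotes and two scalar processes, subject to \eqref{movmin} and \eqref{limit}.
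Taking $G=0$ gives the same reduction for problem \eqref{crit1}.

\begin{proof}
(i) We show by induction that, for $s=\theta_t$ and for every live $s>\theta_t$,
\[
H_t+U_t(s)=\min_{s\le r\le t}C_r .
\]
This holds for $t=0$. The date $\theta_{t+1}$ is one of these values of $s$, and
$F_{t+1}=H_t+U_t(\theta_{t+1})$. This gives the formula for $F_{t+1}$. The event
leaves the sums with $s\ge\theta_{t+1}$ unchanged. The action at date $t+1$
replaces each of them by its minimum with $C_{t+1}$, and gives the value
$C_{t+1}$ to the sum with $s=t+1$. If the quote changes, only $s=\theta_{t+1}$ and
$s=t+1$ have to be considered, and the same is true for them. This completes the
induction. The formula for $H_t$ is the case $s=\theta_t$.

\smallskip
(ii) Let $\theta_t\le r<t$. Under $\alpha$, every order executed at one of the
events $r+1,\ldots,t$ was submitted at a date at most $\theta_t\le r$. It was thus
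resting after date $r$. Market orders only decrease $F$, so $F_t\le C_r$. (For
$r=-1$ nothing has been executed, and $F_t\le0$.) Moreover
$H_t\le\min(F_t,C_t)$. Hence $F$ and $H$ are at most the right-hand sides of
\eqref{movmin}.

A faster book has the same indicators $I$ and front dates that are at least as
large. By (i), the commitment strategy in that book has $\tilde F\ge F$ and
$\tilde H\ge H$. So it satisfies \eqref{limit}. Both arrays belong to $\Dc$, and
Lemma \ref{lempay} concludes.
\end{proof}

\subsection{Dynamic programming}

In this subsection we fix the adapted process of quotes. This is no restriction
when the spread is always one tick. In general, the results apply to every
choice of quotes, including an optimal one.

Fix $t<T$ and an atom of $\Fc_t$. On each side, let $J_t$ consist of $\theta_t$
and of the dates $s$, live at $t$, with $\theta_t<s<t$. For $s\in J_t$, let $z(s)$
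be $F_t$ plus the volume resting at price $\pi_t$ with submission date at most
$s$, just before the action. The \textit{state} $z=(z^b,z^a)$ ranges over all
pairs of nondecreasing real vectors indexed by $J^b_t$ and $J^a_t$. The inventory
is $z^b(\theta^b_t)-z^a(\theta^a_t)$, and the increments of $z^b$ and $z^a$ are
the sizes of the orders. We define the value function
\[
V_t(z)=\sup\ \Eb\Big[W-X_t-\sum_{r=t+1}^TG_r(Y_r)\ \Big|\ \Fc_t\Big],
\]
where the supremum is over all admissible strategies from date $t$ on, with the
given quotes and arbitrary cancellations. We denote by $\one$ the state whose
coordinates are all equal to $1$.

\begin{Theorem}\label{thmstruct}
Assume {\rm (S)} and {\rm (G)}, and fix the quotes.

\smallskip\noindent
{\rm (i)} The function $V_t$ is concave and supermodular, and
$V_t(z+c\one)=V_t(z)$ for all real $c$.

\smallskip\noindent
{\rm (ii)} The supremum is attained by commitment strategies, and among these
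there is a greatest one, $C^*(z)$. For any two states $z,z'$, on both sides, at
all dates $t\le r<T$ and in every scenario,
\begin{equation}\label{nonexp}
\min(z'-z)\ \le\ C^*_r(z')-C^*_r(z)\ \le\ \max(z'-z),
\end{equation}
where the minimum and the maximum are taken over all coordinates.
\end{Theorem}

By the dynamic programming principle, using $z\mapsto C^*_t(z)$ at each date is
an optimal feedback policy.

\begin{proof}
{\it Step 1: reduction.} We encode the state by past commitments. Put $C_r=z(r)$
for $r\in J_t$, and $C_r=z(\theta_t)$ for the other dates in $[\theta_t,t)$. This
sequence is nondecreasing, so $\min_{s\le r<t}C_r=z(s)$ for $s\in J_t$. The
induction in the proof of Theorem \ref{thmred} can then start at date $t$, and
\eqref{movmin} holds from $t$ on. The inequality for general strategies also
persists: if $t'\ge t$ and $\theta_{t'}<t$, then $\theta_{t'}\in J_t$ and
$F_{t'}\le z(\theta_{t'})$. Therefore
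\begin{equation}\label{Vred}
V_t(z)=P^b_t\,z^b(\theta^b_t)-P^a_t\,z^a(\theta^a_t)
+\sup_C\ \Eb\big[\Phi_t(\Lambda C)\,\big|\,\Fc_t\big].
\end{equation}
Here $\Phi_t$ is \eqref{Phi} with sums starting at $t$, and $\Lambda C=(C,H,F)$ is
the array given by \eqref{movmin}. The supremum is over the \textit{feasible}
$C$, that is, the adapted continuations of the past that satisfy \eqref{limit}.

\medskip
{\it Step 2: existence.} The feasible set is closed in a finite-dimensional
space. It is not empty, since the agent can cancel everything and close her
position. After each action, the inventory is bounded by $K$ and the resting
volume by $2K$. Valuing all trades at the mid-price, we see that the payoff is at
most a constant, depending on $z$, minus $\delta/2$ times the total volume of
market orders. This volume is thus bounded on each superlevel set of the
objective, and so are $H$ and $C$. The objective being continuous, the set of
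maximizers is nonempty and compact.

\medskip
{\it Step 3: lattice property.} Let $C$ and $C'$ be feasible for $z$ and $z'$.
The pasts of $C\wedge C'$ and $C\vee C'$ encode $z\wedge z'$ and $z\vee z'$. Each
coordinate of $\Lambda C$ is a minimum of coordinates of $C$ over a set of dates
that does not depend on $C$. Hence
\[
\Lambda(C\wedge C')=\Lambda C\wedge\Lambda C',\qquad
\Lambda(C\vee C')\ge\Lambda C\vee\Lambda C',
\]
and the two sides of the inequality have the same commitments. The constraints
\eqref{limit} are stable under $\wedge$ and $\vee$, and under an increase of $H$.
So $C\wedge C'$ and $C\vee C'$ are feasible. By the monotonicity and the
supermodularity in Lemma \ref{lempay}, we have in every scenario
\begin{equation}\label{superm}
\Phi_t(\Lambda(C\vee C'))+\Phi_t(\Lambda(C\wedge C'))\ \ge\
\Phi_t(\Lambda C)+\Phi_t(\Lambda C').
\end{equation}
Choosing $C$ and $C'$ optimal in \eqref{Vred} shows that $V_t$ is supermodular.
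Similarly,
\[
\Lambda(\lambda C+(1-\lambda)C')\ge\lambda\Lambda C+(1-\lambda)\Lambda C',
\qquad\lambda\in[0,1],
\]
and the monotonicity and concavity of $\Phi_t$ show that $V_t$ is concave. The
states $z$ and $z+c\one$ describe the same inventory and the same orders, so they
have the same value. This proves (i).

\medskip
{\it Step 4: the policy.} Let $z\le z'$, and let $C$ and $C'$ be optimal for $z$
and $z'$. Then $C\wedge C'$ is feasible for $z$, and $C\vee C'$ for $z'$. By
\eqref{superm}, both are optimal. With $z=z'$, this shows that the compact set of
maximizers is stable under $\vee$, so it has a greatest element $C^*(z)$. With
$z\le z'$, it shows that $C^*(z)\vee C^*(z')$ is optimal for $z'$, whence
$C^*(z)\le C^*(z')$. We also have $C^*(z+c\one)=C^*(z)+c$. Since
\[
z+\min(z'-z)\one\ \le\ z'\ \le\ z+\max(z'-z)\one,
\]
we obtain \eqref{nonexp}.
\end{proof}

\section{Computational consequences}

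\noindent{\bf\em Shape of the policy.} The numerical results of \cite{GP} show
a zone of limit orders surrounded by zones of market orders. For given quotes,
the same picture holds with queues. On each side, define the \textit{net order}
$D=C^*_t(z)-F_t$. If $D^b\ge0$, the agent keeps a total of $D^b$ shares in the bid
queue. If $D^b<0$, she leaves this queue and sells $-D^b$ shares at market.

\begin{Corollary}\label{corshape}
Under the assumptions of Theorem \ref{thmstruct}, the following holds at each
date and for each market history.

\smallskip\noindent
{\rm (i)} For given resting orders, $D^b$ is a nonincreasing and $D^a$ a
nondecreasing function of the inventory, both with Lipschitz constant $1$. In
particular, the agent sells at market exactly when her inventory exceeds a
threshold, and buys at market exactly when it is below another.

\smallskip\noindent
{\rm (ii)} Adding $h$ shares to a resting order, or moving $h$ resting shares to
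an earlier date, raises both $D^b$ and $D^a$ by amounts in $[0,h]$.

\smallskip\noindent
{\rm (iii)} Orders on the same side are substitutes, and orders on opposite sides
are complements. More precisely, let $e$ and $e'$ be the changes of state caused
by two additional resting orders of size $h$. Then
\[
V_t(z+e+e')-V_t(z+e)-V_t(z+e')+V_t(z)
\]
is nonpositive if they are on the same side, and nonnegative otherwise.
\end{Corollary}

\begin{proof}
Adding $h$ to the inventory adds $h$ to all coordinates of $z^b$. By
\eqref{nonexp}, both commitments rise by amounts in $[0,h]$. Since $F^b_t$ rises
by $h$ and $F^a_t$ is unchanged, (i) follows. The operations in (ii) raise each
coordinate by $0$ or $h$ and leave $F_t$ unchanged, so \eqref{nonexp} gives (ii).

For orders on opposite sides, $e\wedge e'=0$ and $e\vee e'=e+e'$, and (iii) is
supermodularity. For orders on the same side, we may assume that $e\ge e'$. The
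maximum and the minimum of $z+e+e'$ and $z+h\one$ are then $z+e'+h\one$ and
$z+e$. We conclude by Theorem \ref{thmstruct}(i).
\end{proof}

\noindent{\bf\em Backtests on aggregate data.} In \cite{GP}, execution
intensities are calibrated on Level 1 data by proxies meant to undercount
executions. Under adverse selection, fewer executions need not mean a lower
profit. The next result says when such a calibration is conservative. We write
$V(\kappa)$ for the optimal value in the book $\kappa$.

\begin{Corollary}\label{cordata}
Let $\varphi=0$, and consider the books of Section \ref{secdata}, which satisfy
{\rm (T)}. Take either problem \eqref{crit1} over all admissible strategies, or
problem \eqref{crit2} under {\rm (S)} and {\rm (G)}.

\smallskip\noindent
{\rm (i)} If the data and a compatible book $\kappa$ are adapted to the agent's
filtration, then
\[
V(\kappa^{back})\ \le\ V(\kappa)\ \le\ V(\kappa^{front})
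\]
in this filtration. Both bounds are attained by compatible books.

\smallskip\noindent
{\rm (ii)} Suppose that the agent observes only the data and her own executions.
The supremum of the values that she can guarantee against all compatible books
is $V(\kappa^{back})$, computed in the filtration of the data.
\end{Corollary}

\begin{proof}
Assertion (i) follows from \eqref{order} and Theorem \ref{thmcomp} or Theorem
\ref{thmred}. For (ii), let $\alpha$ be a strategy in $\kappa^{back}$ that is
adapted to the data. The agent can simulate it, and follow the dominating
strategy of these theorems without knowing the true book. The proofs are
pathwise, so she obtains at least the payoff of $\alpha$ wherever the
cancellations occur. Conversely, the true book may be $\kappa^{back}$. Her
executions then carry no information beyond the data, and she cannot obtain more
than $V(\kappa^{back})$.
\end{proof}

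Under (S), only the queues at the best quotes matter, so Level 1 data are enough.
For $\varphi>0$ and criterion \eqref{crit1}, inequality \eqref{compT} shows that a
backtest in $\kappa^{back}$ remains a guarantee for the dominating strategy,
provided that each cancelled share is charged $\varphi$.

\medskip
\noindent{\bf\em Round lots.} Exchanges require sizes to be multiples of a lot
$h$. Suppose that $K$ is such a multiple. Let $v(G)$ be the value of problem
\eqref{crit2} under (S), optimized over quotes and sizes. Let $v^h(G)$ be the
value when all submissions, cancellations and market orders are multiples of $h$.
Let $G^h_t$ be the piecewise linear interpolation of $G_t$ on $h\Z$.

\begin{Theorem}\label{thmlots}
Under {\rm (S)} and {\rm (G)}, we have $v^h(G)=v(G^h)$. Consequently, if
$G_t''\le2\gamma_t$ in the sense of distributions and $n$ is even, strategies with
at most $n$ resting orders lose at most
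\begin{equation}\label{nbound}
\frac{K^2}{n^2}\ \Eb\Big[\sum_{t=1}^T\gamma_t\Big].
\end{equation}
If $G=0$, two orders suffice for exact optimality.
\end{Theorem}

\begin{proof}
A strategy in lots has its inventory in $h\Z$, where $G=G^h$. So
$v^h(G)\le v(G^h)$.

The penalty $G^h$ satisfies (G). By Theorem \ref{thmred}, $v(G^h)$ is a supremum
over admissible commitment strategies $(\pi,C)$. Take one, and for $u\in[0,1)$
set
\[
R_u(x)=h\lfloor x/h+u\rfloor .
\]
This map is nondecreasing and fixes $0$. By \eqref{movmin}, the commitment
strategy $(\pi,R_u(C))$ has the array $(R_u(C),R_u(H),R_u(F))$. It trades in
lots, and it satisfies \eqref{limit} because $R_u(x+K)=R_u(x)+K$.

We have $\int_0^1R_u(x)\,du=x$, and $R_u$ commutes with the minimum. Averaging
over $u$ thus leaves all terms of \eqref{Phi} unchanged, except the penalty. The
rounded inventory $R_u(F^b_t)-R_u(F^a_t)$ is a multiple of $h$ at distance less
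than $h$ from $Y_t$, and its average is $Y_t$. The average penalty is therefore
$G^h_t(Y_t)$. Hence, for some $u$, the rounded strategy does at least as well
under $G$ as $(\pi,C)$ does under $G^h$. This proves the identity.

By \eqref{limit}, the total resting volume is at most $2K$. With $h=2K/n$, there
are at most $n$ resting orders, and $0\le G^h_t-G_t\le\gamma_th^2/4$. This gives
\eqref{nbound}. The last assertion is the case $n=2$.
\end{proof}

\begin{Remark}
The order $n^{-2}$ cannot be improved uniformly over books, so optimal strategies
may need long ladders. Take $\delta=1$, $T=2(n+1)$, $x_s=Ks/T$, and the downside
penalty with $g(x)=\gamma x^2$, where $0<2\gamma K\le1$. The quotes are $(0,1)$ and
move at most once, so \eqref{nbound} is at most $\gamma K^2/n^2$. For each
$0\le s<T$ there are two scenarios.
\begin{itemize}
\item With probability $1/(3T)$, both quotes fall by one tick at event $s+1$.
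\item With probability $(1+2\gamma x_s)/(3T)$, event $T$ executes the buy orders
with dates at most $s$, and both quotes rise by one tick.
\end{itemize}
With the remaining probability nothing happens. All other executions are those
required by (T), and nothing else is observed before the move.

For any strategy, let $c_s$ be the buy commitment at date $s$ in the absence of a
move. Let $f_s$ be $F^b_T$ in the rising scenario with index $s$. By \eqref{Phi},
the payoff is at most $-c_s^+-\gamma(c_s^+)^2$ in the falling scenario, at most
$f_s$ in the rising one, and at most $0$ if nothing happens. Since $f_s\le c_s$,
the expected payoff is at most
\[
\frac{\gamma}{3T}\sum_{s=0}^{T-1}\big[x_s^2-(f_s^+-x_s)^2\big].
\]
The value $\frac{\gamma}{3T}\sum_sx_s^2$ is attained by $C^a=0$ and $C^b_s=x_s$,
kept constant after a move.

With at most $n$ orders, $f_s^+$ takes at most $n+1$ values. For $j$ distinct
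points $x_s$, the squared distances to any one number add up to at least
$(j-1)K^2/(2T^2)$. So $\sum_s(f_s^+-x_s)^2\ge K^2/(4T)$, and the loss is at least
$\gamma K^2/(48(n+1)^2)$.
\end{Remark}

\end{document}
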